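# A Short Proof of a Corrected Orthocomplement Formula for Semiparametric Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The influence functions of a parameter are determined by any one of them together with the orthocomplement of the tangent space. Phung and Shpitser (2026) state that, in every model defined by conditional independences, this orthocomplement is the sum of those of the individual constraints.

That statement is false in general, so it cannot be proved at full strength. The sum need not be closed, and an example with four binary variables shows that even its closure can be too small. We give a short proof of the part that holds without assumptions. We then prove the formula exactly as printed for undirected graphs, chain graphs and acyclic directed mixed graphs, on arbitrary state spaces, whenever the true density is bounded above and away from zero relative to a product probability measure. The proof uses explicit curves in the model and a telescoping sum.

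## 1 Introduction

Conditional independence (CI) restrictions can make estimation more precise. The available gain is described by the orthocomplement $\mathcal T^\perp$ of the tangent space, since the influence functions of a parameter form a translate of $\mathcal T^\perp$ (Tsiatis, 2006, Theorem 4.3). For a directed acyclic graph (DAG), this space can be read off the factorization of the likelihood. Other Markov models have no comparable factorization.

Let a model be defined by $K$ constraints, and let $\mathcal T_i$ be the tangent space under the $i$-th constraint alone. The main theorem of Phung and Shpitser (2026, Theorem 3) gives the projection onto each $\mathcal T_i^\perp$ and asserts that

$$\mathcal T^\perp=\mathcal N,\qquad\text{where}\quad \mathcal N:=\mathcal T_1^\perp+\dots+\mathcal T_K^\perp. \tag{1}$$

They apply an argument for intersection models that they attribute to van der Laan and Robins (2003, Lemma 1.7). The hard step in such an argument is to find curves that satisfy all constraints at once. Nabi, Guo and Liu (2026) stress this point for nested Markov models, and leave the tangent space under several constraints open. On finite state spaces, smooth parameterizations supply the curves. See Evans and Richardson (2014) for ordinary Markov models of mixed graphs, and Wei (2026) for tangent spaces of nested models.

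This paper establishes three things.

1. For every list of constraints and every true law, the projection formula holds and $\overline{\mathcal N}=(\bigcap_i\mathcal T_i)^\perp\subseteq\mathcal T^\perp$ (Section 3.1). One curve replaces the four-subspace calculation in the original proof.
2. Equation (1) fails in two independent ways (Section 3.2).
3. Equation (1) holds for all five graph classes considered by Phung and Shpitser, under a bound on the true density (Section 4). The proof needs no parameterization, no implicit function theorem and no separate argument for closedness.

The third result is narrower than the printed claim, because it assumes a graph and a density bound. The counterexamples show that neither assumption can simply be deleted.

## 2 Preliminaries

### 2.1 Markov Models

Let $V$ be a finite set of variables, with densities taken relative to a $\sigma$-finite product measure $\mu$. Juxtaposition of sets denotes union. The marginal of a density $q$ on $M\subseteq V$ is written $q_M$ and is regarded as a function on the whole space. For disjoint $X,Y,Z$, the statement $X\perp\!\!\!\perp Y\mid Z$ means

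$$q_{XYZ}\,q_Z=q_{XZ}\,q_{YZ}\quad\text{a.e.} \tag{2}$$

It is trivially true if $X$ or $Y$ is empty. The model $\mathscr P$ consists of all densities satisfying a list $\sigma_1,\dots,\sigma_K$ of such statements.

Undirected graphs (UGs) and DAGs are special chain graphs (CGs), and bidirected graphs (BGs) are special acyclic directed mixed graphs (ADMGs). We use the two standard equivalences between ordered local and global Markov properties.

**(M1) Chain graphs** (Frydenberg, 1990; Lauritzen, 1996, Section 3.2.3). List the chain components $\tau_1,\tau_2,\dots$ in topological order. Put $U_k=\tau_1\cup\dots\cup\tau_k$ and $U_0=\emptyset$. Let $\operatorname{bd}(v)$ be the set of parents and neighbors of $v$. The ordered local statements are

$$\sigma_v:\quad v\perp\!\!\!\perp Y_v\mid \operatorname{bd}(v),\qquad Y_v=U_k\setminus(\{v\}\cup\operatorname{bd}(v)),\quad v\in\tau_k.$$

For positive densities, they are equivalent to the global Markov property.

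**(M2) ADMGs** (Richardson, 2003, Theorems 1 and 2). Fix a topological order of the graph $\mathcal G$. A set is ancestral if it contains the parents of its members. For a nonempty ancestral set $U$ with last vertex $v$, let $F$ consist of the district (bidirected component) of $v$ in the induced graph $\mathcal G_U$, together with the parents of that district. The ordered local statements are

$$\sigma_U:\quad v\perp\!\!\!\perp U\setminus F\mid F\setminus v .$$

They are equivalent to the global Markov property. In particular, they imply $X\perp\!\!\!\perp Y\mid Z$ whenever $X,Y,Z$ partition the vertex set and no collider path joins $X$ to $Y$. A collider path is a path, possibly a single edge, on which two arrowheads meet at every inner vertex.

### 2.2 Semiparametric Inference

Fix the true density $p\in\mathscr P$. Let $\mathcal H$ be the space of mean-zero functions in $L^2(p)$, and let $E_M$ be conditional expectation given $M$ under $p$. A submodel is a curve $p_\varepsilon$ in $\mathscr P$ that is differentiable in quadratic mean at $p_0=p$. The tangent space $\mathcal T$ is the closed linear span of the scores of submodels. Only two properties of this definition are needed.

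**(S1)** If a submodel has score $s$, then $(p_\varepsilon-p)/\varepsilon\to ps$ in $L^1(\mu)$.

**(S2)** A curve in $\mathscr P$ of the form $p\,(1+\varepsilon s+O(\varepsilon^2))$, with $s$ bounded, is a submodel with score $s$.

All $O(\varepsilon^2)$ terms in this paper are uniform over the sample space.

## 3 The Orthocomplement for a Single Constraint

### 3.1 The Projection Formula

The following result is classical (Tsiatis, 2006, Theorem 4.5). Appendix A gives a short proof.

**Lemma 1.** *Suppose $p$ satisfies $\sigma: X\perp\!\!\!\perp Y\mid Z$, and let $\mathcal T_\sigma$ be the tangent space of the model defined by $\sigma$ alone. The orthogonal projection onto $\mathcal T_\sigma^\perp$ is*

$$\Pi_\sigma=E_{XYZ}-E_{XZ}-E_{YZ}+E_Z=E_{XYZ}(I-E_{XZ})(I-E_{YZ}). \tag{3}$$

Write $\mathcal T_i$ and $\Pi_i$ when $\sigma=\sigma_i$. Thus $\mathcal N=\{\sum_i\Pi_ih_i: h_1,\dots,h_K\in\mathcal H\}$.

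**Corollary 2.** *For every list and every $p\in\mathscr P$, we have $\overline{\mathcal N}=(\bigcap_i\mathcal T_i)^\perp\subseteq\mathcal T^\perp$.*

*Proof.* A submodel of $\mathscr P$ satisfies each constraint, so $\mathcal T\subseteq\bigcap_i\mathcal T_i=\mathcal N^\perp$. Take orthocomplements. ∎

### 3.2 Obstacles to Combining Constraints

To pass from Corollary 2 to (1), Phung and Shpitser use two further claims. The first is that a finite sum of closed subspaces is closed. This fails in one of their own models.

**Example 1 (the sum is not closed).** Take the bidirected square, with constraints $A\perp\!\!\!\perp D$ and $B\perp\!\!\!\perp C$. Let the variables take values in $\{1,2,\dots\}$, and let

$$p(a,b,c,d)=r(a,b)\,r(c,d),\qquad r(a,b)=\tfrac9{10}\big(2^{-a}\,\mathbb I(a=b)+4^{-a-b}\big).$$

Then $\mathcal N$ is not closed, so it is not the orthocomplement of any set.

The second claim is that $p(1+\varepsilon f)$ satisfies $\sigma_i$ whenever $f\in\mathcal T_i$. For independent fair signs $A,B$ and $f=a+b$, however, this curve has $\operatorname{Cov}(A,B)=-\varepsilon^2$. The next example shows that no other choice of curves can fill the gap in general.

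**Example 2 (the closure is too small).** Let $A,B,C,D$ take values in $\{-1,1\}$, with constraints

$$A\perp\!\!\!\perp B,\qquad A\perp\!\!\!\perp B\mid C,\qquad C\perp\!\!\!\perp A,B\mid D,$$

and let $p=\frac1{16}\big(1+\frac14d(a+b)\big)$. The nonzero function $f=cd$ belongs to $\mathcal T^\perp$ and is orthogonal to $\mathcal N$.

Appendix A verifies both examples. Their ingredients are known. The first uses two subspaces at angle zero (Bickel et al., 1993, Appendix A.4). The second uses the transitivity of dependence through a binary variable (Simpson, 1951). Drton (2009) gives other CI models that are singular at positive distributions.

## 4 The Orthocomplement for Several Constraints

In this section we assume the following.

**(B)** The true law has a density bounded above and away from zero relative to some product probability measure.

This holds for every positive law on a finite space, and for every positive continuous density on a compact box. Such bounds are familiar from functional analysis of variance (Stone, 1994). We take the measure in (B) as $\mu$. This is harmless, because all laws constructed below are equivalent to the true law.

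By Corollary 2, it remains to write each $h\in\mathcal T^\perp$ as a finite sum. The sum will come from a telescoping identity, valid for any linear maps $S_1,\dots,S_m$:

$$S_1\cdots S_m\,h=0\quad\Longrightarrow\quad h=\sum_{j=1}^m(I-S_j)\,S_{j+1}\cdots S_m\,h. \tag{4}$$

### 4.1 Repairing Constraints, and a Worked Example

For $\sigma: X\perp\!\!\!\perp Y\mid Z$, define the *defect* and the *repair* of a density $q$ by

$$\delta_\sigma(q)=q_{XYZ}-\frac{q_{XZ}\,q_{YZ}}{q_Z},\qquad R_\sigma(q)=q-\delta_\sigma(q).$$

Since $\mu$ is a product of probability measures, the $XYZ$ marginal of $R_\sigma(q)$ is $q_{XZ}q_{YZ}/q_Z$. So $R_\sigma(q)$ integrates to one and satisfies $\sigma$. If $p$ satisfies $\sigma$, then $R_\sigma$ fixes $p$ and is continuous near $p$ in the supremum norm. A fixed finite sequence of such repairs therefore produces positive densities when $q$ is uniformly close to $p$.

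**Lemma 3.** *Assume (B). Let $\rho_1,\dots,\rho_m$ be CI statements that hold at $p$. Suppose that $R_{\rho_m}\circ\dots\circ R_{\rho_1}$ maps all densities uniformly close to $p$ into $\mathscr P$. Then $\mathcal T^\perp\subseteq\sum_j\mathcal T_{\rho_j}^\perp$.*

*Proof.* Let $q=p(1+\varepsilon f+O(\varepsilon^2))$ with $f$ bounded. Then $q_M=p_M(1+\varepsilon E_Mf+O(\varepsilon^2))$ for every $M$. If $M_j$ is the set of variables in $\rho_j$, it follows that

$$\delta_{\rho_j}(q)=\varepsilon\,p_{M_j}\Pi_{\rho_j}f+O(\varepsilon^2).$$

So the $j$-th repair gives a curve of the same form, with $f$ replaced by

$$L_jf=f-w_j\,\Pi_{\rho_j}f,\qquad w_j=p_{M_j}/p.$$

The weight $w_j$ is bounded. Hence $L_j$ is a bounded operator on $L^2(p)$, with adjoint $L_j^*h=h-\Pi_{\rho_j}(w_jh)$. Here (3) is applied on all of $L^2(p)$, where it annihilates constants.

Apply all the repairs to $p(1+\varepsilon f)$. By (S2), $L_m\cdots L_1f\in\mathcal T$ for every bounded $f\in\mathcal H$. If $h\in\mathcal T^\perp$, then $L_1^*\cdots L_m^*h$ has mean zero and is orthogonal to every such $f$, so it vanishes. Now (4) gives

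$$h=\sum_{j=1}^m\Pi_{\rho_j}\big(w_j\,L_{j+1}^*\cdots L_m^*h\big).\qquad∎$$

**The Bell scenario.** The constraints are $\sigma_1:A\perp\!\!\!\perp B,D$ and $\sigma_2:B\perp\!\!\!\perp A,C$. After the first repair, the density $q$ satisfies $\sigma_1$, and hence $A\perp\!\!\!\perp B$. Integrating $c$ out of the second defect, $q_{ABC}-q_Bq_{AC}$, leaves $q_{AB}-q_Aq_B=0$. The second repair therefore does not change the $ABD$ marginal, and its output satisfies both constraints. Lemma 3 and Corollary 2 now give (1) for this model.

### 4.2 Main Result

**Theorem 4.** *Let $\sigma_1,\dots,\sigma_K$ be the ordered local, local or global Markov property of a UG, DAG, CG, BG or ADMG. More generally, let it be any part of the global property such that each nontrivial ordered local statement is implied by a single $\sigma_i$. Write $\sigma_i$ as $X_i\perp\!\!\!\perp Y_i\mid Z_i$. If $p\in\mathscr P$ satisfies (B), then $\mathcal T=\bigcap_i\mathcal T_i$ and*

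$$\mathcal T^\perp=\Big\{\sum_{i=1}^K\big(E_{X_iY_iZ_i}-E_{X_iZ_i}-E_{Y_iZ_i}+E_{Z_i}\big)h_i\;:\;h_1,\dots,h_K\in\mathcal H\Big\}.$$

The proof is in Appendix B. For an ADMG, we repair the ancestral sets from smallest to largest, and, as in the Bell scenario, no repair disturbs an earlier one. For a CG, the constraints within a component are linear in the log density, so exponential tilts stay in the model. In both cases (4) finishes the argument.

Treating marginals in increasing order is an idea from marginal parameterizations (Bergsma and Rudas, 2002; Evans and Richardson, 2014). The averaging operators used for CGs are those of the Möbius inversion proof of the Hammersley–Clifford theorem (Lauritzen, 1996), with integration in place of evaluation at a reference point.

## 5 Applications

### 5.1 Influence Functions

Let $\varphi$ be an influence function of a parameter. By Corollary 2, every function $\varphi+\sum_i\Pi_ih_i$ is also an influence function, in any Markov model. Under the hypotheses of Theorem 4 there are no others. In particular, the classes listed by Phung and Shpitser (2026, Section 5.1) are complete under (B).

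### 5.2 Efficiency

The update $\varphi\mapsto\varphi-\Pi_i\varphi$ always gives an influence function of no larger variance, so Theorem 4 of Phung and Shpitser is unaffected. Chang et al. (2026) propose cycling through these updates. Cyclic orthogonal projections onto finitely many closed subspaces converge strongly to the projection onto their intersection (Halperin, 1962). Under our Theorem 4 that intersection is $\mathcal T$, so the limit is the efficient influence function.

For a general list, the limit can be inefficient. In Example 2, the parameter $\mathbb E[CD]$ has the influence function $cd$, which has variance one and is fixed by every update. Its efficient influence function at $p$ is zero.

## 6 Conclusion

For arbitrary CI models, the sum of the single-constraint orthocomplements lies in $\mathcal T^\perp$, but it may be neither closed nor dense there. For the standard graphical models under (B), it equals $\mathcal T^\perp$. We have not determined whether $\mathcal T^\perp=\overline{\mathcal N}$ holds for graphical models without (B). That case includes dependent Gaussian laws.

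## Appendix A. Proofs for Section 3

**Proof of Lemma 1.** The constraint gives $E_{XZ}E_{YZ}=E_{YZ}E_{XZ}=E_Z$. So the two expressions in (3) agree. As a product of commuting orthogonal projections, $\Pi_\sigma$ is an orthogonal projection. We show that its kernel in $\mathcal H$ is $\mathcal T_\sigma$.

Let a submodel have score $s$. By (S1), $(p_{\varepsilon,M}-p_M)/\varepsilon\to p_ME_Ms$ in $L^1$ for every $M$, and hence almost everywhere along some sequence $\varepsilon\to0$. Differentiating (2) along that sequence gives $p_{XYZ}\,p_Z\,\Pi_\sigma s=0$. Thus $\mathcal T_\sigma\subseteq\ker\Pi_\sigma$.

Conversely, let $f\in\mathcal H$ be bounded and put $q=p(1+\varepsilon f)$, so that $q_M=p_M(1+\varepsilon E_Mf)$. Consider

$$\frac{q}{q_{XYZ}}\cdot\frac{q_{XZ}\,q_{YZ}}{q_Z}=p\,\big(1+\varepsilon(f-\Pi_\sigma f)+O(\varepsilon^2)\big),$$

with the left side read as zero where $p=0$. By (2), $q_{XZ}q_{YZ}$ vanishes wherever $q_{XYZ}$ does. So the $XYZ$ marginal of the left side is $q_{XZ}q_{YZ}/q_Z$, and it is a density satisfying $\sigma$. By (S2), $f-\Pi_\sigma f\in\mathcal T_\sigma$. Bounded functions are dense in $\mathcal H$, so $\ker\Pi_\sigma\subseteq\mathcal T_\sigma$. ∎

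**Verification of Example 1.** Both constraints hold, because $(A,B)$ is independent of $(C,D)$. Each variable equals $n$ with probability $r_n=\frac9{10}(2^{-n}+4^{-n}/3)$. Let $\alpha_n$ be the indicator of the value $n$, standardized to mean zero and variance one. Then $f_n=\alpha_n(a)\alpha_n(d)\in\mathcal T_1^\perp$ and $g_n=\alpha_n(b)\alpha_n(c)\in\mathcal T_2^\perp$ are unit vectors, and

$$\langle f_n,g_n\rangle=\left(\frac{r(n,n)-r_n^2}{r_n-r_n^2}\right)^2\longrightarrow1.$$

Hence $\|f_n-g_n\|\to0$.

Since $p>0$, a function of $(a,d)$ that equals a function of $(b,c)$ is constant. Therefore $\mathcal T_1^\perp\cap\mathcal T_2^\perp=\{0\}$, and $(f,g)\mapsto f-g$ is a bounded bijection from $\mathcal T_1^\perp\times\mathcal T_2^\perp$ onto $\mathcal N$. If $\mathcal N$ were closed, the inverse would be bounded by the open mapping theorem. The pairs $(f_n,g_n)$ show that it is not. ∎

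**Verification of Example 2.** Under $p$, all four variables are fair signs, $A$ is independent of $B$, and $C$ is independent of $(A,B,D)$. So $p\in\mathscr P$. Also $\mathbb E[D\mid a,b,c]=(a+b)/4$. For $f=cd$ we have $E_{AB}f=0$, and (3) gives

$$\Pi_1f=0,\qquad \Pi_2f=\tfrac14c(a+b)-\tfrac14ca-\tfrac14cb+0=0,\qquad \Pi_3f=f-f-0+0=0.$$

Thus $f$ is orthogonal to $\mathcal N$.

Suppose $W$ is binary and nonconstant, and $X\perp\!\!\!\perp Y\mid W$. Conditional means given $W$ are affine in $W$, so

$$\operatorname{Cov}(X,Y)=\operatorname{Cov}(X,W)\operatorname{Cov}(Y,W)/\operatorname{Var}W.$$

For any $q\in\mathscr P$ near $p$, apply this once with $W=C$ and twice with $W=D$:

$$0=\operatorname{Cov}(A,B)=\frac{\operatorname{Cov}(A,C)\operatorname{Cov}(B,C)}{\operatorname{Var}C}=\frac{\operatorname{Cov}(A,D)\operatorname{Cov}(B,D)\operatorname{Cov}(C,D)^2}{\operatorname{Var}C\,(\operatorname{Var}D)^2}.$$

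At $p$ we have $\operatorname{Cov}(A,D)=\operatorname{Cov}(B,D)=1/4$. So $\operatorname{Cov}(C,D)=0$ throughout a neighborhood of $p$ in $\mathscr P$. Along a submodel with score $s$, the derivative of this covariance at $p$ is $\langle f,s\rangle$, because $C$ and $D$ have mean zero. Hence $f\in\mathcal T^\perp$. ∎

## Appendix B. Proofs for Section 4

**Proof of Theorem 4.** By Corollary 2, it suffices to show $\mathcal T^\perp\subseteq\mathcal N$. If $\sigma_i$ implies $\sigma$, then $\mathcal T_i\subseteq\mathcal T_\sigma$, so $\mathcal T_\sigma^\perp\subseteq\mathcal N$. It is therefore enough to write each $h\in\mathcal T^\perp$ as a sum of elements of the spaces $\mathcal T_\sigma^\perp$ with $\sigma$ ordered local. By (M1) and (M2), a positive density satisfying the ordered local statements lies in $\mathscr P$.

**ADMGs, including BGs.** List the nonempty ancestral sets by nondecreasing size, and apply the repairs $R_{\sigma_U}$ in that order. By Lemma 3, we need only show that each repair preserves the earlier statements. So suppose $q$ satisfies $\sigma_{U'}$ for all $U'$ before $U$.

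Let $v$ and $F$ be as in (M2). Call a vertex of $U$ a *sink* if it has no child in $U$. Let $X$ be the set of sinks in $F$, and put $Y=U\setminus F$ and $Z=F\setminus X$. Then $v\in X$, the set $X$ lies in the district of $v$, and $Z$ contains no sink.

A collider path in $\mathcal G_U$ that starts in $X$ has an arrowhead at its first vertex, since that vertex is a sink. All its edges are therefore bidirected, except that the last may be a directed edge pointing back toward the start. Such a path ends in $F$, so no collider path joins $X$ to $Y$.

For each sink $u$, the set $U\setminus u$ is ancestral, and the ordered local statements of $\mathcal G_{U\setminus u}$ are among the earlier ones. Applying (M2) to that graph gives

$$X\setminus u\ \perp\!\!\!\perp\ Y\setminus u\ \mid\ Z\qquad\text{under }q. \tag{5}$$

The case $u=v$ says that $q_{U\setminus v}/q_{F\setminus v}=q_{YZ}/q_Z$. Hence

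$$\delta_{\sigma_U}(q)=q_U-\frac{q_F\,q_{U\setminus v}}{q_{F\setminus v}}=q_{XYZ}-\frac{q_{XZ}\,q_{YZ}}{q_Z}.$$

Integrating any sink $u$ out of the right side gives the defect of (5), which is zero.

An ancestral set containing all the sinks contains $U$, so every earlier $U'$ omits a sink. The repair therefore leaves $q_{U'}$ unchanged, and so preserves $\sigma_{U'}$.

**CGs, including UGs and DAGs.** Let $J_M$ integrate out the variables in $M$ against $\mu$. These are commuting orthogonal projections on $L^2(\mu)$, and they preserve boundedness. The same is then true of

$$Q_v=(I-J_v)(I-J_{Y_v}).$$

For $v\in\tau_k$, a density $q$ with bounded logarithm satisfies $\sigma_v$ if and only if $Q_v\log q_{U_k}=0$. Indeed, both conditions say that $\log q_{U_k}$ is a function free of $v$ plus a function free of $Y_v$.

Fix $k$, and write $U=U_k$, $W=U_{k-1}$ and $S=\prod_{v\in\tau_k}(I-Q_v)$. For a bounded function $f$ of the variables in $U$, put $g=Sf$ and

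$$p_\varepsilon=p\,\frac{e^{\varepsilon g}}{E_We^{\varepsilon g}}.$$

This leaves the $W$ marginal unchanged. For each $j\ge k$, it adds $\varepsilon g-\log E_We^{\varepsilon g}$ to $\log p_{U_j}$. That function is annihilated by $Q_v$ for every $v\notin W$: we have $Q_vS=0$ if $v\in\tau_k$, the function $g$ is free of $v$ if $v\notin U$, and the second term is free of $v$ in both cases. So $p_\varepsilon\in\mathscr P$, and by (S2) its score is $g-E_Wg$.

Let $h\in\mathcal T^\perp$ and $h_k=E_Uh-E_Wh$. For every such $f$,

$$0=\langle h,\,g-E_Wg\rangle=\langle h_k,g\rangle=\int p_Uh_k\,Sf\,d\mu .$$

Since $S$ is self-adjoint on $L^2(\mu)$, it follows that $S(p_Uh_k)=0$. By (4),

$$h_k=\sum_{v\in\tau_k}r_v,\qquad r_v=\frac{Q_vg_v}{p_U},$$

for some functions $g_v\in L^2(\mu)$ of the variables in $U$. By (B), $r_v\in L^2(p)$. Since $J_vQ_v=J_{Y_v}Q_v=0$, we have $E_{U\setminus v}\,r_v=E_{U\setminus Y_v}\,r_v=0$. By (3), $\Pi_{\sigma_v}r_v=r_v$, so $r_v\in\mathcal T_{\sigma_v}^\perp$. Finally, $h=\sum_kh_k=\sum_{v\in V}r_v$. ∎
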